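\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Scheduling Jobs from a Fixed Menu of Server Layouts:
Exact Throughput Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster scheduler can avoid searching over all ways of packing a server by
choosing from a short menu of layouts, fixed before the job size distribution
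is known. Psychas and Ghaderi gave such a menu that attains $2/3$ of the
maximum throughput. We ask how long the menu must be to attain any other fixed
fraction $\gamma<1$, and determine the answer up to constant factors. For one
resource, servers of capacity $n$ and integer job sizes, the required length is
$\Theta(\log n)$ up to $\gamma=2/3$, then $\Theta(n)$ up to $6/7$, then
$\Theta(n^2)$ up to $14/15$. In general, for $m\ge1$ it is $\Theta(n^m)$ exactly
when $1-1/(2^{m+1}-1)<\gamma\le1-1/(2^{m+2}-1)$. Full throughput needs
$n^{\Theta(\log n)}$ layouts. The $O(n^m)$ bounds hold for any $n$ real job
sizes, with a non-preemptive scheduler that does not know the traffic. The lower
bounds hold for every scheduler confined to the menu. The same thresholds govern
general distributions with a small fixed minimum size, with $1/\delta$ in place
of $n$, when servers have spare capacity $\delta$. With two or more resources
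and a small fixed minimum demand, the thresholds become $1/2,2/3,3/4,\dots$
\end{abstract}

\section{Introduction}

Jobs in a shared cluster request many different amounts of memory or CPU, and
the number of ways to combine them in one server is enormous. One response is to
prepare a list of \emph{layouts}, each dividing a server into containers, and to
let the scheduler choose only from this list. We call such a list a \emph{menu}.
The mix of job sizes is unknown when the menu is prepared, so it should work
well for every mix.

Psychas and Ghaderi~\cite{PG19} showed that a very short menu goes a long way.
If all jobs need at least $2^{-J}$ of a server, their reduced configuration set
$\K^{(J)}_{RED}$ has $4J-4$ members and supports $2/3$ of the maximum workload.
They also showed that no fixed finite partition of the sizes, with sizes rounded
up, does better for all distributions.

This impossibility result comes from rounding, and it no longer applies when the
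possible job sizes are known, or when servers have a little spare capacity. A
long enough menu then gives full throughput. It is natural to ask what lies in
between: \emph{how many layouts are needed for a given fraction of the maximum
throughput?}

One might expect the exponent of the menu length to grow continuously with the
guarantee. We show that it moves in integer steps, at the thresholds
\begin{equation}\label{eq:gamma}
\gamma_m=1-\frac{1}{2^{m+2}-1},\qquad m=0,1,2,\dots
\end{equation}
The constant $2/3$ of~\cite{PG19} is the first term of this sequence. The next
ones are $6/7$, $14/15$ and $30/31$.

\subsection{Related Work}

The relevant literature falls into two groups.

The first concerns scheduling with throughput guarantees. With finitely many job
types, MaxWeight~\cite{TE92} over all configurations attains the whole capacity
region, and it has non-preemptive versions~\cite{MSY12,MS14}. The search can
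also be delegated to an approximate knapsack solver~\cite{PG17}. If the
distribution is known, one can precompute about as many configurations as there
are types~\cite{CGB24}. Apart from~\cite{PG19}, the closest work is by Yao,
Kowalik and Grosof~\cite{YKG26}. They give menus of length linear in the number
of types that lose no throughput for symmetric or decreasing size densities. For
other distributions they use all extreme configurations, or a superset of them.
To our knowledge, the menu length needed for a distribution-free guarantee above
$2/3$ has not been determined before.

The second group concerns sparse solutions of integer programs. Eisenbrand and
Shmonin~\cite{ES06} reduce the support of a solution by exchanging two subsets
with equal sums. Kuhlmann, Oertel and Weismantel~\cite{KOW24} use an approximate
pigeonhole argument to get an error that decreases exponentially with the
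support size. We borrow this exchange idea, as well as the treatment of large
and small items in knapsack approximation schemes~\cite{IK75,La79}. Sparse
layouts alone, however, do not reach our thresholds. One container size
guarantees only about $0.591$~\cite{KK92}, and two container sizes guarantee
less than $6/7$ (Remark~\ref{rem:sparse}).

\subsection{Main Contributions}

\begin{itemize}
\item[\bf 1.] \textbf{Short Menus.} For every $m\ge1$ and every set of $n$ job
sizes on one resource, we construct $O(n^m)$ layouts that guarantee the fraction
$\gamma_m$ (Theorem~\ref{thm:upper}). For $6/7$ and sizes at least $2^{-J}$, six
explicit layouts per size and $O(J)$ others suffice (Theorem~\ref{thm:six}).
\item[\bf 2.] \textbf{Matching Lower Bounds.} For the sizes $1/n,2/n,\dots,1$,
any guarantee above $\gamma_m$ requires $\Omega(n^{m+1})$ layouts, even with
preemption (Theorem~\ref{thm:lower}). This settles the order of the shortest
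menu for every fixed $\gamma<1$, including the thresholds themselves
(Corollary~\ref{cor:main}).
\item[\bf 3.] \textbf{General Distributions and Multiple Resources.} Assuming a
small fixed minimum job size, we obtain matching bounds for general
distributions on servers with spare capacity (Theorem~\ref{thm:spare}) and for
two or more resources (Theorem~\ref{thm:multi}).
\end{itemize}
The constants in these bounds depend on $m$ and are large.

\section{System Model and Definitions}

\subsubsection*{Cluster and Job Model}
We use the model of~\cite{PG19}. There are $L$ servers, each with one resource
of capacity $1$. Job sizes are i.i.d.\ with distribution $F$ on $(0,1]$. A job
runs in a single server, and the sizes of the jobs in a server may add up to at
most $1$. Until Section~\ref{sec:ext}, $F$ is supported in a known set $S$ of
$n$ sizes, and $J\ge1$ is an integer with $S\subset[2^{-J},1]$.

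\subsubsection*{Queueing Model}
Time is slotted. The numbers of arrivals per slot are i.i.d., with mean
$\lambda$ and finite variance. In each slot, each job in service finishes with
probability $\mu$, independently of everything else. The workload is
$\rho=\lambda/\mu$. The system is \emph{stable} if the expected number of jobs
stays bounded over time. The supremum of the workloads that can be stabilized is
$\rho^\star(F)$.

\subsubsection*{Layouts and Menus}
\begin{definition}[Layout and menu]
A \emph{layout} is a finite multiset of positive container sizes with sum at
most $1$. A set of jobs \emph{fits} in it if the jobs can be placed in distinct
containers, each at least as large as its job. A \emph{menu} $\M$ is a finite
set of layouts. A scheduler is \emph{confined} to $\M$ if, at all times, the
jobs in each server fit in some layout of $\M$.
\end{definition}

Container sizes need not belong to $S$. Any set of configurations for
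upper-rounded virtual queues, such as $\K^{(J)}_{RED}$, is a menu.

\begin{definition}[Guarantee]
Let $\rho_\M(F)$ be the supremum of the workloads stabilized by schedulers
confined to $\M$. The menu has \emph{guarantee} $\gamma$ on $S$ if
$\rho_\M(F)\ge\gamma\rho^\star(F)$ for every $F$ supported in $S$.
\end{definition}

\section{Characterization of the Supportable Workload of a Menu}

A \emph{configuration} $k\in\mathbb Z_+^S$ lists the number of jobs of each size
in a server. Let $\K$ be the set of configurations that respect the capacity,
and $\K(\M)$ the set of those that fit in a layout of $\M$. Both sets are finite
and closed under removing jobs.

For any set $\K'$ with these two properties, \emph{MaxWeight over $\K'$} is the
following non-preemptive rule, as in~\cite{MS14,PG19}. Let $X_r$ be the number
of jobs of size $r$ in the system.
\begin{enumerate}
\item Whenever a server is empty, it sets its active configuration to a
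maximizer $k\in\K'$ of $\ip{k}{X}$.
\item In every slot and for every $r$, the server admits jobs of size $r$ until
it holds $k_r$ of them or none is waiting.
\end{enumerate}

\begin{lemma}\label{lem:region}
Let $P$ be the vector of probabilities of the job types, and let
\[
\rho(\K')=\max\{\rho:\rho P\in L\,\Conv(\K')\}.
\]
MaxWeight over $\K'$ is stable if $\rho<\rho(\K')$. No scheduler that keeps all
server contents in $\K'$, preemptive or not, is stable if $\rho>\rho(\K')$.
\end{lemma}
\begin{proof}
The argument is standard. It is included in Appendix~\ref{app:region}.
\end{proof}

Thus $\rho^\star(F)=\rho(\K)$ and $\rho_\M(F)=\rho(\K(\M))$. A guarantee can
therefore be verified without reference to queues.

A \emph{weight} is a nondecreasing function $w:(0,1]\to[0,\infty)$. For a
multiset $Y$, let $s(Y)$ be the sum of its elements and $w(Y)$ the sum of their
weights. A \emph{packing} is a multiset $Y$ of sizes from $S$ with $s(Y)\le1$.
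Its \emph{room} is $1-s(Y)$. Let $\OPT(w)$ be the largest weight of a packing.

\begin{lemma}\label{lem:weights}
Suppose that for every weight $w$, some layout of $\M$ has weight at least
$\gamma\,\OPT(w)$. Then $\M$ has guarantee $\gamma$ on $S$.
\end{lemma}
\begin{proof}
For $X\in\mathbb R_+^S$, let $w(c)=\max\{X_r:r\in S,\ r\le c\}$, with
$\max\emptyset=0$. Filling each container with a size that attains this maximum
shows that
\[
\max_{k\in\K(\M)}\ip kX\ge\gamma\,\OPT(w)\ge\gamma\max_{k\in\K}\ip kX .
\]
The set $\Conv(\K(\M))$ is closed downward in $\mathbb R_+^S$, so any
nonnegative point outside it is separated from it by some $X\ge0$. Hence it
contains $\gamma\,\Conv(\K)$, and Lemma~\ref{lem:region} applies.
\end{proof}

\section{Construction of Short Menus}

Fix $m\ge0$ and put
\[
q=2^{m+2}-1,\quad \Lambda=q!,\quad H=2q\Lambda,\quad
\eta=\frac1{4q^2\Lambda},
\]
so that $\gamma_m=1-1/q$.

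\subsection{The Menu $\M_m$}

The menu $\M_m$ is the union of three families. In each of them, a multiset that
is not a layout is discarded.

\emph{1) Grid layouts $\G_\eta$.} Consider the grid
$\{(1+\eta/2)^{-j}:j=0,1,\dots\}$. Call a grid value \emph{large} if it exceeds
$\eta/2$, and \emph{small} otherwise. Take any multiset of large values with sum
at most $1$. Optionally, fill the remaining capacity with as many copies as fit
of one small value obtained by rounding a size of $S$ up to the grid.

\emph{2) Exact layouts.} Choose at most $m$ sizes from $S$, with repetitions
allowed, and make one or two containers of each. Divide the remaining capacity
into one or two equal containers.

\emph{3) Corrected layouts} (only if $m\ge1$). Choose an integer $p<q$ and an
invertible $p\times p$ matrix $B$ with entries in $\{-1,0,1\}$. Choose
$v\in\mathbb R^p$ with entries $0$ or $1$, except for at most $m-1$ entries
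taken from $S$, and let $c=B^{-1}v$. Choose an index $j$ and one more size
$r\in S$, and let $\Delta=|r-c_j|$. Finally choose $y\in\{0,1,2\}^p$ and
$\theta\in\{-H,\dots,H\}^p$. For each $i$, make $y_i$ containers of size
\begin{equation}\label{eq:corrected}
c_i+\theta_i\Delta/H .
\end{equation}

In the third family, $m-1$ sizes predict the remaining ones through a linear
system, and one more size measures the error of the prediction.

Rounding $S$ up produces $O(\min\{n,J\})$ grid values. A layout of the second or
third family is determined by at most $m$ elements of $S$ and a bounded amount
of other data. Therefore
\begin{equation}\label{eq:count}
|\M_m|\le C_m\bigl(n^m+\min\{n,J\}\bigr),
\end{equation}
where $C_m$ depends only on $m$.

\subsection{Throughput Guarantee}

We need three lemmas. The first says that grid layouts handle every packing with
enough room. It holds for any $\eta\in(0,1)$.

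\begin{lemma}\label{lem:grid}
For every weight $w$ and every packing $Y$ with room at least $\eta$, some
layout of $\G_\eta$ has weight at least $w(Y)$.
\end{lemma}
\begin{proof}
Round the elements of $Y$ up to the grid. The weight does not decrease, and the
sum is at most $(1-\eta)(1+\eta/2)\le1-\eta/2$. If no small value occurs, this
is a grid layout. Otherwise, let $V$ be the sum of the small values, and let $c$
maximize $w(c)/c$ among them. The large values leave a capacity of at least
$V+\eta/2\ge V+c$. The copies of $c$ that fit in it have sum at least $V$, so
they weigh at least as much as the small values.
\end{proof}

From now on, scale $w$ so that $\OPT(w)=q$. (If $\OPT(w)=0$ there is nothing to
prove.) Call a packing \emph{good} if its weight is at least $q-1$. The second
lemma removes the jobs of low weight.

\begin{lemma}\label{lem:heavy}
Suppose no good packing has room at least $1/(4q^3)$. Then there are a packing
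$a_1,\dots,a_p$ with $1\le p<q$ and a number $\zeta\in[0,1/(2q)]$ such that,
with $w_i=w(a_i)$,
\begin{equation}\label{eq:heavy}
a_i>\frac1q,\qquad w_i>1+q\zeta,\qquad \sum_{i=1}^p w_i=q-\zeta .
\end{equation}
\end{lemma}
\begin{proof}
Take an optimal packing. Let $a_1,\dots,a_p$ be its jobs of weight above $1$,
let $Z$ consist of the other jobs, and put $\zeta=w(Z)$. Then $p<q$. Also
$a_i>1/q$, because otherwise $q$ copies of $a_i$ would beat the optimum.

Split $Z$ into as few groups of weight at most $1$ as possible. Any two groups
together weigh more than $1$, so there are fewer than $2q$ groups. Removing one
group from the optimal packing leaves a good packing, so each group has size
less than $1/(4q^3)$. Hence $s(Z)<1/(2q^2)$. Since $2q^2$ copies of $Z$ form a
packing, $\zeta\le1/(2q)$. In particular $p\ge1$.

If $w_i\le1+q\zeta$, replace $a_i$ by $q$ further copies of $Z$. The result is
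good and has room more than $1/q-1/(2q)$, a contradiction.
\end{proof}

The third lemma is an elementary count of subset sums.

\begin{lemma}\label{lem:sums}
If $p$ nonzero vectors span a real vector space of dimension $\nu\ge1$, they
have at least $(p-\nu+2)2^{\nu-1}$ distinct subset sums.
\end{lemma}
\begin{proof}
Start with a basis among the vectors, which has $2^\nu$ subset sums, and add the
other vectors one at a time. Let $g$ be the next one. Some $\nu-1$ basis vectors
are independent modulo $g$, so the current sums meet at least $2^{\nu-1}$ lines
parallel to $g$. On each such line, adding $g$ to the current sum that lies
furthest in direction $g$ produces a new sum.
\end{proof}

\begin{proposition}\label{prop:main}
For every weight $w$, some layout of $\M_m$ has weight at least
$\gamma_m\OPT(w)$.
\end{proposition}
\begin{proof}
We need a layout of weight at least $q-1$. By Lemma~\ref{lem:grid}, we may
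assume that every good packing has room less than $\eta$. Since
$\eta\le1/(4q^3)$, Lemma~\ref{lem:heavy} gives $a=(a_1,\dots,a_p)$ and $\zeta$.
As $w$ is nondecreasing, it suffices to find a good packing that fits in a
layout of $\M_m$.

A vector $y\in\mathbb Z_+^p$ will stand for the multiset with $y_i$ copies of
$a_i$, and $\one$ is the all-ones vector. Call $z\in\{-1,0,1\}^p$ \emph{cheap}
if $|\sum_i z_iw_i|\le1-\zeta$. If $z$ is cheap and $\ip za\ge0$, then $\one-z$
is a packing of weight at least $(q-\zeta)-(1-\zeta)$, so it is good. Let
$y^\star\in\{0,1,2\}^p$ be one of these packings with the most room, and let
$\sigma<\eta$ be its room. The zero vector is cheap, and $-z$ is cheap whenever
$z$ is. Hence
\begin{equation}\label{eq:sigma}
|\ip{\one}{a}-1|\le\sigma,\qquad |\ip za|\le\sigma\ \text{ for all cheap }z.
\end{equation}

Let $\calE\subseteq\mathbb R^p$ be the span of the cheap vectors. We claim that
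\begin{equation}\label{eq:image}
\{0,1\}^p\text{ has at most $q$ images in }\mathbb R^p/\calE .
\end{equation}
List $\{0,1\}^p$ in order of weight, and cut the list wherever the weight jumps
by more than $1-\zeta$. The first jump exceeds $1+q\zeta$. If there were $q$
cuts, we would have
\[
q-\zeta>1+q\zeta+(q-1)(1-\zeta)=q+\zeta,
\]
which is false. So the list has at most $q$ pieces. Neighbors within a piece
differ by a cheap vector, which proves~\eqref{eq:image}.

\smallskip
\noindent\textbf{Case 1.} $p\le m+2$:

If $p\le m+1$, let $y=\one$. If $p=m+2$, then $2^p>q$, so by~\eqref{eq:image}
there is a cheap $z\ne0$. Choose its sign so that $\ip za\ge0$. Since all $a_i$
are positive, $z$ has an entry $+1$; let $y=\one-z$. In both situations $y$ is
good, has entries in $\{0,1,2\}$, and has at most $m+1$ nonzero entries. It
therefore fits in an exact layout.

\smallskip
\noindent\textbf{Case 2.} $p\ge m+3$:

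By Cramer's rule, every invertible $p\times p$ matrix $B$ with entries in
$\{-1,0,1\}$ satisfies
\begin{equation}\label{eq:cramer}
\|x\|_\infty\le\Lambda\|Bx\|_\infty\qquad\text{for all }x\in\mathbb R^p .
\end{equation}

Fix a basis of $\calE$ consisting of cheap vectors, and extend it to a basis of
$\mathbb R^p$ by unit vectors $e_i$. Let $b$ be the vector orthogonal to $\calE$
with $b_i=a_i$ for these indices $i$. By \eqref{eq:sigma} and
\eqref{eq:cramer}, $\|a-b\|_\infty\le\Lambda\sigma<1/q$. So all entries of $b$
are positive, by~\eqref{eq:heavy}. It follows that $\calE$ contains neither
$\one$ nor any unit vector.

Let $\nu=p-\dim\calE\ge1$. Applying Lemma~\ref{lem:sums} to the images of
$e_1,\dots,e_p$ in $\mathbb R^p/\calE$, and using~\eqref{eq:image}, we get
\[
(p-\nu+2)\,2^{\nu-1}\le q<2^{m+2}.
\]
This rules out $\nu\ge m+2$. It also rules out $\nu=m+1$, since then
$p-\nu+2\ge4$. Thus $\nu\le m$. In particular, this case does not occur when
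$m=0$.

Now form an invertible matrix $B$ whose rows are the cheap basis of $\calE$, the
vector $\one$, and unit vectors $e_i$, $i\in I$. Here $|I|=\nu-1\le m-1$. Let
$c$ be the solution of
\[
c\perp\calE,\qquad \ip{\one}{c}=1,\qquad c_i=a_i\ \ (i\in I).
\]
This is a system $Bc=v$ of the kind used for corrected layouts. Let $j$ maximize
$|a_j-c_j|$, and take $r=a_j$. By \eqref{eq:sigma} and \eqref{eq:cramer},
\[
\Delta=|r-c_j|=\|a-c\|_\infty\le\Lambda\sigma .
\]
Put $\theta_i=\lceil H(a_i-c_i)/\Delta\rceil$, or $\theta_i=0$ if $\Delta=0$.
Then $|\theta_i|\le H$, and the container size~\eqref{eq:corrected} lies in
$[a_i,a_i+\Delta/H]$. With multiplicities $y^\star$, these containers add up to
at most
\[
1-\sigma+\frac{2p\Delta}{H}\le1-\sigma+\frac{2q\Lambda\sigma}{H}=1 .
\]
They form a corrected layout, and $y^\star$ fits in it.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $m\ge0$ and every set $S\subset[2^{-J},1]$ of $n$ sizes, the menu
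$\M_m$ has guarantee $\gamma_m$ on $S$. It has $O(J)$ layouts if $m=0$ and
$O(n^m)$ layouts if $m\ge1$, with constants depending only on $m$. For every $F$
supported in $S$, MaxWeight over $\K(\M_m)$ is stable at every workload below
$\gamma_m\rho^\star(F)$.
\end{theorem}
\begin{proof}
Combine \eqref{eq:count} and Proposition~\ref{prop:main} with
Lemmas~\ref{lem:region} and~\ref{lem:weights}.
\end{proof}

The case $m=0$ is due to~\cite{PG19}, with a far better constant. For $m\ge1$,
the bound does not depend on the smallest size or on how close the sizes are to
each other.

\subsection{Six Layouts per Size}

For the fraction $6/7$, the corrected layouts can be replaced by simple ones.
Let $\M^{\circ}$ consist of $\G_{1/1372}$, the divisions of a server into at
most six equal containers, and the following layouts. For each $r\in S$ and each
\[
(i,j)\in\{(1,1),(1,2),(1,3),(1,4),(2,2),(2,3)\}
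\]
with $ir<1$, take $i$ containers of size $r$ and $j$ containers of size
$(1-ir)/j$.

\begin{theorem}\label{thm:six}
For every set $S\subset[2^{-J},1]$ of $n$ sizes, $\M^\circ$ has at most
$6n+O(J)$ layouts and guarantee $6/7$ on $S$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:heavy} leaves at most six jobs, and these can be treated
directly. See Appendix~\ref{app:six}.
\end{proof}

\begin{remark}\label{rem:sparse}
Layouts with two container sizes do not suffice by themselves. Take capacity
$179$ and sizes $90,50,30,1$, with weights $210,90,45,1$. The configuration
$(1,1,1,9)$ has weight $354$. Checking the six pairs of sizes shows that a
packing with two sizes has weight at most $300$. For probabilities proportional
to $(1,1,1,9)$, such layouts therefore support at most $300/354<6/7$ of
$\rho^\star$.
\end{remark}

\section{Tightness of the Thresholds}\label{sec:lower}

Let $S_n=\{1/n,2/n,\dots,1\}$. This describes a server with $n$ units of the
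resource and integer requests. We show that, to exceed $\gamma_m$, a menu must
contain every point of $S_n^{m+2}$ in a certain simplex.

Put $p=m+2$, so that $q=2^p-1$, and let
\[
\beta_i=p2^i+1\quad(0\le i<p),\qquad D=\sum_i\beta_i=p2^p .
\]

\begin{lemma}\label{lem:binary}
If $y\in\mathbb Z_+^p$, $y\ne\one$ and $\sum_i2^iy_i\ge q$, then
$\sum_i\beta_iy_i\ge D+1$.
\end{lemma}
\begin{proof}
We have $\sum_i\beta_iy_i=p\sum_i2^iy_i+\sum_iy_i$. This gives the claim when
$\sum_i2^iy_i\ge2^p$. Otherwise $y$ writes $q$ as a sum of powers of two.
Merging equal powers reduces the number of terms and ends in the binary
expansion $\one$. Hence $\sum_iy_i\ge p+1$, and $pq+p+1=D+1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge0$ and $n\ge p(D+1)$. Every menu with a guarantee greater than
$\gamma_m$ on $S_n$ has at least
\begin{equation}\label{eq:lower}
\frac1{(m+1)!}\Bigl(\frac{n}{D+1}-p\Bigr)^{m+1}
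\end{equation}
layouts.
\end{theorem}
\begin{proof}
Consider the simplex
\[
T=\Bigl\{a\in\mathbb R^p:\ \sum_ia_i=1,\ \ a_i>\frac{\beta_i}{D+1}
\text{ for all }i\Bigr\}.
\]
For $a\in T$ we have $a_i<(\beta_i+1)/(D+1)$, and so
$2^{-p}<a_0<\dots<a_{p-1}$. Let $F_a$ be uniform on these $p$ sizes. The
configuration $\one$ shows that $\rho^\star(F_a)\ge pL$.

Suppose the jobs $a_0,\dots,a_{p-1}$ do not fit together in any layout of $\M$.
By Lemma~\ref{lem:binary}, every other configuration $y$ of these sizes with
$\sum_i2^iy_i\ge q$ exceeds the capacity. So $\sum_i2^iy_i\le q-1$ for all
available configurations. Lemma~\ref{lem:region} then gives
$\rho_\M(F_a)\,q/p\le L(q-1)$, and hence
$\rho_\M(F_a)\le\gamma_m\rho^\star(F_a)$.

A menu with a larger guarantee must therefore accommodate every
$a\in T\cap S_n^p$. Since $\sum_ia_i=1$, the only layout that does so is $a$
itself. To count these points, give coordinate $i$ its least possible number of
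units, $\lfloor n\beta_i/(D+1)\rfloor+1$. This leaves $U\ge n/(D+1)-p$ units,
which can be distributed in $\binom{U+p-1}{p-1}\ge U^{p-1}/(p-1)!$ ways.
\end{proof}

For $m=0$, the simplex contains $(0.4,0.6)$, the instance used in~\cite{PG19} to
show that $2/3$ is tight for their algorithm. For $m=1$, it contains
$(0.17,0.29,0.54)$. A menu that lacks this one layout loses at least $1/7$ of
the throughput when the three sizes are equally likely.

\begin{corollary}\label{cor:main}
Let $N(n,\gamma)$ be the least number of layouts in a menu with guarantee
$\gamma$ on $S_n$. For fixed $\gamma$, as $n\to\infty$,
\[
N(n,\gamma)=
\begin{cases}
\Theta(\log n), & 0<\gamma\le2/3,\\
\Theta(n^m), & \gamma_{m-1}<\gamma\le\gamma_m,\ m\ge1,\\
n^{\Theta(\log n)}, & \gamma=1 .
\end{cases}
\]
\end{corollary}
\begin{proof}
The middle line follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The
other two are proved in Appendix~\ref{app:cor}.
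\end{proof}

\section{General Distributions and Multiple Resources}\label{sec:ext}

\subsection{General Distributions with Spare Capacity}

Now let $F$ be any distribution on $[u,1]$, possibly continuous, where $u>0$.
Give every server capacity $1+\delta$, so that a layout may add up to
$1+\delta$. The benchmark $\rho^\star(F)$ still refers to capacity $1$. Let
$N_u(\delta,\gamma)$ be the least number of layouts in a menu with
$\rho_\M(F)\ge\gamma\rho^\star(F)$ for all such $F$.

\begin{theorem}\label{thm:spare}
Fix $m\ge1$, $\gamma\in(\gamma_{m-1},\gamma_m]$ and $u\in(0,2^{-m-1}]$. Then
$N_u(\delta,\gamma)=\Theta(\delta^{-m})$ as $\delta\to0$. The upper bound is
attained by non-preemptive MaxWeight on a partition of the sizes that does not
depend on $F$.
\end{theorem}
\begin{proof}
The upper bound rounds the sizes to $O(1/\delta)$ values. In the lower bound, a
volume estimate replaces the count of lattice points. See
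Appendix~\ref{app:spare}.
\end{proof}

This quantifies the $2/3$ barrier of~\cite{PG19}. Passing it costs
$\Theta(1/\delta)$ layouts, and that many already yield $6/7$.

\subsection{Multiple Resources}

With $d$ resources, sizes and containers are vectors in $(0,1]^d$, and sums and
comparisons are taken coordinatewise. The definitions are otherwise unchanged.
Two sets of jobs may now have incomparable sizes, in which case neither can be
exchanged for the other. This changes the thresholds.

\begin{theorem}\label{thm:multi}
Fix $d\ge2$, $m\ge0$ and $0<u<1/(m+2)$. Every set of $n$ sizes in $[u,1]^d$ has
a menu of $O(n^m)$ layouts with guarantee $(m+1)/(m+2)$. For some sets of at
most $n$ sizes in $[u,1]^d$, every larger guarantee requires $\Omega(n^{m+1})$
layouts.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

For example, the fraction $6/7$ costs $\Theta(n)$ layouts in the worst case with
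one resource, and $\Theta(n^5)$ with two.

\section{Discussion and Open Problems}

We have determined the order of the shortest menu for every fixed throughput
guarantee below $1$. For a loss $\epsilon$, the exponent is
$\log_2(1/\epsilon)+O(1)$ with one resource. With several resources and a small
fixed minimum demand, it is $1/\epsilon+O(1)$.

The lower bounds concern explicit lists. They do not limit a scheduler that
computes new configurations as it runs, for instance by solving a knapsack
problem, and they are not bounds on running time. Nor do they cover schedulers
that add jobs beyond the active layout, as the algorithms of~\cite{PG19} may do.
It would be interesting to know whether such backfilling moves the thresholds.

The results are asymptotic and concern throughput only. We have not optimized
$C_m$, and even the $O(J)$ term in Theorem~\ref{thm:six} hides a very large
constant. A menu for $6/7$ in which this term is as compact as
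$\K^{(J)}_{RED}$ would be of practical interest.

Finally, the hard distributions in Section~\ref{sec:lower} include large jobs.
We leave open the thresholds when every job is at most a given fraction of a
server, and the thresholds for several resources when demands may be zero.

\begin{thebibliography}{99}
\bibitem{PG19} K.~Psychas and J.~Ghaderi, ``Scheduling jobs with random resource
requirements in computing clusters,'' arXiv:1901.05998, 2019.
\bibitem{TE92} L.~Tassiulas and A.~Ephremides, ``Stability properties of
constrained queueing systems and scheduling policies for maximum throughput in
multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37,
no.~12, pp.~1936--1948, 1992.
\bibitem{MSY12} S.~T. Maguluri, R.~Srikant, and L.~Ying, ``Stochastic models of
load balancing and scheduling in cloud computing clusters,'' in \emph{Proc. IEEE
INFOCOM}, 2012, pp.~702--710.
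\bibitem{MS14} S.~T. Maguluri and R.~Srikant, ``Scheduling jobs with unknown
duration in clouds,'' \emph{IEEE/ACM Trans. Networking}, vol.~22, no.~6,
pp.~1938--1951, 2014.
\bibitem{PG17} K.~Psychas and J.~Ghaderi, ``On non-preemptive VM scheduling in
the cloud,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~1, no.~2,
pp.~35:1--35:29, 2017.
\bibitem{CGB24} Z.~Chen, I.~Grosof, and B.~Berg, ``Improving multiresource job
scheduling with Markovian service rate policies,'' arXiv:2412.08915, 2024.
\bibitem{YKG26} H.~Yao, W.~Kowalik, and I.~Grosof, ``Throughput-optimal
multiresource-job scheduling with continuous requirement distribution,''
arXiv:2605.21715, 2026.
\bibitem{ES06} F.~Eisenbrand and G.~Shmonin, ``Carath\'eodory bounds for integer
cones,'' \emph{Operations Research Letters}, vol.~34, no.~5, pp.~564--568, 2006.
\bibitem{KOW24} S.~Kuhlmann, T.~Oertel, and R.~Weismantel, ``Sparse
approximation in lattices and semigroups,'' arXiv:2410.23990, 2024.
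\bibitem{IK75} O.~H. Ibarra and C.~E. Kim, ``Fast approximation algorithms for
the knapsack and sum of subset problems,'' \emph{J. ACM}, vol.~22, no.~4,
pp.~463--468, 1975.
\bibitem{La79} E.~L. Lawler, ``Fast approximation algorithms for knapsack
problems,'' \emph{Mathematics of Operations Research}, vol.~4, no.~4,
pp.~339--356, 1979.
\bibitem{KK92} R.~Kohli and R.~Krishnamurti, ``A total-value greedy heuristic
for the integer knapsack problem,'' \emph{Operations Research Letters}, vol.~12,
no.~2, pp.~65--71, 1992.
\end{thebibliography}

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:region}}\label{app:region}

Let $h^\ell(t)$ be the content of server $\ell$ during slot $t$. Then
\[
\frac{\E[X(t)-X(0)]}{\mu t}
=\rho P-\frac1t\sum_{\tau<t}\sum_\ell\E h^\ell(\tau).
\]
Under a stable scheduler, the left side tends to zero. If all contents lie in
$\K'$, it follows that $\rho P\in L\,\Conv(\K')$. This argument remains valid if
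the scheduler sees more about a job's size than its type.

For the other direction, let $0<\rho=(1-\epsilon)\rho(\K')$ with $\epsilon>0$,
and ignore types of probability zero. Every remaining unit vector lies in $\K'$.
Let $\kappa$ be the largest number of jobs in a configuration, and
$g(X)=\max_{k\in\K'}\ip kX$. Then
\[
g(X)\ge\|X\|_1/n,\qquad \ip{\rho P}{X}\le(1-\epsilon)Lg(X).
\]
Let $k^\ell$ be the active configuration of server $\ell$. If
$h^\ell_r<k^\ell_r$, no job of type $r$ is waiting, so $X_r\le L\kappa$. Hence
the conditional drift of $V=\|X\|_2^2/2$ in slot $t$ is at most
\[
O(1)+\mu\Bigl((1-\epsilon)Lg(X(t))-\sum_\ell\ip{k^\ell(t)}{X(t)}\Bigr).
\]

Consider a window of $W$ slots, starting from any state at time $0$. Let $A$ be
the total number of arrivals and departures in it, so that
$\E A\le W(\lambda+L\kappa)$. Throughout the window,
$g(X(t))\le g(X(0))+\kappa A$. In each slot a server empties with conditional
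probability at least $\mu^\kappa$, so the expected number of slots before its
first reset is at most $\mu^{-\kappa}$. After that reset,
$\ip{k^\ell(t)}{X(t)}\ge g(X(0))-2\kappa A$. The drift over the window is
therefore at most
\[
C_W-\mu L(\epsilon W-\mu^{-\kappa})\,g(X(0))
\]
for a constant $C_W$. Fix $W>\mu^{-\kappa}/\epsilon$.

With fixed tie-breaking rules, the state sampled every $W$ slots is a countable
Markov chain. For some $\alpha>0$, its drift is at most $-\alpha\|X\|_1$ outside
a finite set $\mathcal C$ of states, which we take to include the initial state.
Sum the drift inequality up to the first return to $\mathcal C$. This shows
that, from each $x\in\mathcal C$, the expected sum $\Phi(x)$ of $\|X\|_1$ before
that return is finite. Decomposing according to the last visit to $\mathcal C$
gives $\E\|X(jW)\|_1\le\sum_{x\in\mathcal C}\Phi(x)$ for all $j$. At
intermediate times the expectation is larger by at most $\lambda W$.\qed

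\subsection{Proof of Theorem~\ref{thm:six}}\label{app:six}

The count is immediate. For the guarantee, take $q=7$ and
$\eta=1/1372=1/(4q^3)$. As in Proposition~\ref{prop:main}, scale $w$ so that
$\OPT(w)=7$, and assume that every good packing has room less than $\eta$.
Lemma~\ref{lem:heavy} gives $a_1\le\dots\le a_p$ with $p\le6$ and
\[
1+7\zeta<w_1\le\dots\le w_p,\qquad \sum_iw_i=7-\zeta .
\]
Statements \eqref{eq:sigma} and \eqref{eq:image} hold as before. By
\eqref{eq:sigma}, for $i<j$,
\begin{equation}\label{eq:close}
w_j-w_i\le1-\zeta\quad\Longrightarrow\quad a_j-a_i<\eta .
\end{equation}
The hypothesis of \eqref{eq:close} holds whenever $w_j<2$.

A packing fits in $\M^\circ$ if it consists of six equal jobs, or of at most
five jobs with at most two distinct sizes. We find a good packing of this kind.
Packings are written as lists of indices, so $[1133]$ means $a_1,a_1,a_3,a_3$.

\smallskip
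\noindent\textbf{Case 1.} $p\le3$ or $p=6$:

If $p\le3$, Case~1 of Proposition~\ref{prop:main} gives a good packing with at
most two sizes and four jobs. If $p=6$, then $[111111]$ is good.

\smallskip
\noindent\textbf{Case 2.} $p=5$:

If $w_5\ge2$, then $[11115]$ is good. Otherwise $a_5<a_1+\eta\le1/5+\eta$ by
\eqref{eq:close}. So $[5555]$ has room more than $\eta$ and cannot be good,
which gives $w_5<3/2$. The weight of the packing $[11333]$ falls short of
$7-\zeta$ by
\begin{align*}
&(w_2-w_1)+(w_4-w_3)+(w_5-w_3)\\
&\qquad\le2(w_5-w_1)<1-\zeta,
\end{align*}
so this packing is good.

\smallskip
\noindent\textbf{Case 3.} $p=4$:

The packing $[1133]$ is good if $w_3\ge2$. It is also good if $w_4<2$, since it
then loses at most $w_4-w_1<1-\zeta$. The packing $[1114]$ is good if $w_4\ge3$.
So assume $w_3<2\le w_4<3$.

If $a_4\le1/3$, then $[444]$ is good. Otherwise $a_1<2/9$, and $a_3<2/9+\eta$ by
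\eqref{eq:close}. Thus $a_4-a_3>\eta$, and \eqref{eq:close} gives
$w_4-w_3>1-\zeta$. Together with $7-\zeta\le3w_3+w_4$, this yields
$w_4>5/2-\zeta$.

If $a_4\le a_2+a_3$, then $[144]$ is a packing of weight more than
$1+7\zeta+5-2\zeta\ge6$. If $a_4>a_2+a_3$, then $[12222]$ and $[11133]$ are both
packings, and
\begin{align*}
w([12222])+2w([11133])&=3w_1+4(w_1+w_2+w_3)\\
&>3(1+7\zeta)+4(4-\zeta)>18 .
\end{align*}
One of them is therefore good. Lemma~\ref{lem:weights} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Let $0<\gamma\le2/3$. Theorem~\ref{thm:upper} with $m=0$ and
$J=\lceil\log_2n\rceil$ gives the upper bound. For the lower bound, let $F$ be
the point mass at $r_j=2^j/n$, where $0\le j\le\log_2n$. Some layout must have
at least $\gamma\lfloor1/r_j\rfloor\ge\gamma/(2r_j)$ containers of size at least
$r_j$. On the other hand, every layout $Y$ satisfies
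\[
\sum_jr_j\,\#\{c\in Y:c\ge r_j\}\le\sum_{c\in Y}2c\le2 .
\]
So one layout serves at most $4/\gamma$ values of $j$, and
$N(n,\gamma)\ge(\gamma/4)\log_2n$.

Let $\gamma=1$. Apply Theorem~\ref{thm:lower} with
$p=\lfloor\frac12\log_2n\rfloor$. Then $D=n^{1/2+o(1)}$, and \eqref{eq:lower}
equals $n^{(1/4-o(1))\log_2n}$. The upper bound is the argument of~\cite{ES06}.
Let $k$ be a vertex of $\Conv(\K)$. Distinct subsets of its support have
distinct total sizes, since otherwise exchanging them in both directions would
write $k$ as a midpoint. So the support has at most $\log_2(n+1)$ elements.
There are thus $n^{O(\log n)}$ vertices, and they form a menu with guarantee
$1$.\qed

\subsection{Proof of Theorem~\ref{thm:spare}}\label{app:spare}

\emph{Upper bound.} Round each size up to the grid
$\{(1+\delta)^{-j}:j=0,1,\dots\}$. This gives at most
$1+\ln(1/u)/\ln(1+\delta)=O(1/\delta)$ types. Jobs of total size at most $1$
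have rounded total at most $1+\delta$. By the second assertion of
Lemma~\ref{lem:region}, $\rho^\star(F)$ is at most the maximum workload of the
rounded system with capacity $1+\delta$. Rescale this capacity to $1$ and apply
Theorem~\ref{thm:upper}.

\emph{Lower bound.} Use the notation of Section~\ref{sec:lower} with $m-1$ in
place of $m$, so that $p=m+1$. Let $\delta\le1/(2D+1)$ and
\[
T'=\Bigl\{a\in T:\ a_i>\frac{\beta_i}{D+1/2}\text{ for all }i\Bigr\}.
\]
For $a\in T'$, the distribution $F_a$ is supported in $[u,1]$. By
Lemma~\ref{lem:binary}, a configuration $y\ne\one$ with $\sum_i2^iy_i\ge2^p-1$
has total size more than $(D+1)/(D+1/2)\ge1+\delta$. As in
Theorem~\ref{thm:lower}, a guarantee above $\gamma_{m-1}$ forces every $a\in T'$
to fit in some layout.

Suppose $a$ fits in a layout whose $p$ largest containers are
$c_0\le\dots\le c_m$. Then $a_i\le c_i$ for all $i$, and
$\sum_i(c_i-a_i)\le\delta$. In the coordinates $a_1,\dots,a_m$, one layout thus
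covers volume at most $\delta^m/m!$. The volume of $T'$ in these coordinates is
$(2D+1)^{-m}/m!$. Hence at least $((2D+1)\delta)^{-m}$ layouts are needed.\qed

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Lemmas~\ref{lem:region} and~\ref{lem:weights} hold with the same proofs, for
weights that are nondecreasing in each coordinate.

\emph{Upper bound.} Include every layout made of at most $m$ sizes from $S$ and
one container equal to the remaining capacity. Also include every layout in
which all coordinates of all containers are positive multiples of $u^2$. There
are $O(n^m)$ layouts in total.

An optimal packing with at most $m+1$ jobs fits in a layout of the first kind.
If it has more jobs, remove one of least weight. This loses at most a fraction
$1/(m+2)$ of the weight and frees at least $u$ of every resource. At most $1/u$
jobs remain, so rounding their coordinates up to multiples of $u^2$ gives a
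layout of the second kind.

\emph{Lower bound.} Let $p=m+2$. For integers $j$ with $|j|\le(n-1)/2$, take the
size
\[
r^{(j)}=\Bigl(\frac1p+j\xi,\ \frac1p-j\xi,\ \frac1p,\dots,\frac1p\Bigr),
\]
where $\xi>0$ is so small that all these sizes lie in $[u,1]^d$. Adding the
first two coordinates shows that a server holds at most $p$ jobs. Moreover, $p$
jobs respect the capacity exactly when their indices add up to zero, and they
then fill every resource.

There are $\Omega(n^{p-1})$ index tuples $(j_1,\dots,j_p)$ with sum zero.
Discard a tuple if $\sum_iy_ij_i=0$ for some $y\in\mathbb Z_+^p$ with
$\sum_iy_i=p$ and $y\ne\one$. Each such $y$ imposes a second independent linear
equation, so only $O(n^{p-2})$ tuples are discarded. They include all tuples
with a repeated index.

For a remaining tuple, let $F$ be uniform on its $p$ sizes, so that
$\rho^\star(F)\ge pL$. The only way to run $p$ of these jobs in a server is to
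run one of each size, and the only layout that allows this consists of exactly
these sizes. If $\M$ lacks it, then $\rho_\M(F)\le(p-1)L$. A guarantee above
$(p-1)/p$ therefore requires all these layouts. Each arises from at most $p!$
tuples, so there are $\Omega(n^{m+1})$ of them.\qed

\end{document}
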